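\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cc}{\mathfrak c}
\newcommand{\sm}{\mathfrak s}
\newcommand{\Id}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[The Transition Density Beyond the Observation Horizon]{Minimax Estimation of the Transition Density of a Diffusion Process Beyond the Observation Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much $N$ independent paths of a diffusion process on $[0,T]$, started at a common point, reveal about a later time $t$. The answer depends on $\gamma=(e^{2\kappa T}-1)/(e^{2\kappa t}-1)$, where $\kappa$ bounds the expansion rate of the drift at large distances. For bounded drifts, $\gamma=T/t$. If the drift has smoothness $\beta\ge1$ and the dimension satisfies $d\le2\beta+2$, the minimax squared $\mathbb L^2$-risk for the transition density at lag $t$ is $N^{-2\min\{1/2,\,(\beta+1)/(2\beta+d),\,\gamma\}+o(1)}$. The proof rests on a sharp comparison of experiments: without knowing the drift, one can turn the sample into $N^a$ paths of length $t>T$, with vanishing total variation error, if $a<\gamma$, and one cannot if $a>\gamma$. Invariant densities and long ergodic paths are covered, as is an unknown diffusion coefficient in dimension one.
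\end{abstract}
\maketitle

\noindent
{\bf Keywords:} Stochastic differential equations; Transition density; Extrapolation in time; Minimax rates; Le Cam deficiency.

\section{Introduction}\label{sec_intro}
Let $X$ be the solution of
\begin{equation}\label{sde}
dX_s=b(X_s)ds+dW_s,\qquad X_0=0,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion and $b:\R^d\to\R^d$ is an unknown Lipschitz function. The data are $N$ independent copies of $X$, observed continuously on $[0,T]$. We want to estimate the transition density $p_t$ at a lag $t$ which may be larger than $T$. An unknown diffusion coefficient is added for $d=1$ in Corollary \ref{cor_sigma}.

Inference from copies (see Comte and Genon-Catalot (2020) and Marie and Rosier (2023)) is often proposed as a substitute for inference from one long ergodic path (see Kutoyants (2004)). In the copies scheme and for $d=1$, Comte and Marie (2025) estimate $p_t$ by projection least squares, and Marie and Sacko (2025) by a Nadaraya-Watson ratio. For smooth bounded coefficients and a kernel of order $j$, the latter obtain the risk bound $N^{-j/(j+1)}$. Both methods smooth the observed pairs $(X_s,X_{s+t})$, so they are undefined for $t>T$. In our notation they are analyzed for $t\le T/2$. Transition densities and operators have also been estimated from a stationary chain on a compact set (see Lacour (2007), L\"offler and Picard (2021) and Nickl (2024)). There, the data cover all the states that matter. In the copies scheme on $\R^d$, a long path may enter regions that no short path has seen. Our purpose is to find the exact polynomial cost of this.

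Fix $\beta\ge1$, $L>0$ and $\kappa\in(-L,L]$, and let $m$ be the largest integer smaller than $\beta$. Let $\mathcal B$ be the set of $L$-Lipschitz functions $b\in C^m(\R^d;\R^d)$ such that $|b(0)|\le L$, the partial derivatives of order $m$ are $(\beta-m)$-H\"older with constant $L$, and
\begin{equation}\label{onesided}
\langle b(x)-b(y),x-y\rangle\le\kappa|x-y|^2+L|x-y|\quad;\quad\forall x,y\in\R^d.
\end{equation}
For $\kappa=L$, Condition (\ref{onesided}) is void. For $\kappa=0$, it holds whenever $\|b\|_\infty\le L/2$. For $\kappa<0$, it describes ergodic models, possibly with several wells. A {\it lag} is a number $t\in(0,\infty)$, or $t=\infty$ if $\kappa<0$, in which case $p_\infty(x,\cdot)=p_\infty$ is the invariant density. Set
\[
v(t):=\int_0^te^{2\kappa s}ds,\qquad
\gamma(t):=\frac{v(T)}{v(t)},\qquad
\sm:=\frac12\wedge\frac{\beta+1}{2\beta+d},\qquad
\rho:=1\wedge\frac{2\beta}{(d-2)_+}.
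\]
Thus $\rho=1$ if and only if $d\le2\beta+2$. In that case our two main results read as follows.
\begin{itemize}
\item In the sense of Le Cam's deficiency, $N$ paths of length $T$ are worth exactly $N^{\gamma(t)+o(1)}$ paths of length $t>T$. If $\kappa<0$, they are worth one path of length $N^{1-e^{2\kappa T}+o(1)}$ (Theorem \ref{thm_def}).
\item For every lag $t$, the minimax squared $\mathbb L^2$-risk for $p_t$ is $N^{-2(\sm\wedge\gamma(t))+o(1)}$ (Theorem \ref{thm_minimax}).
\end{itemize}
For instance, for a scalar diffusion with smooth bounded coefficients, the parametric exponent persists up to $t=2T$, and the risk is $N^{-2T/t+o(1)}$ afterwards. To our knowledge, neither this minimax exponent nor the exchange rate $\gamma$ was previously known.

The value of $\gamma$ can be guessed from $b(x)=\kappa x$. The observed paths explore a ball of radius about $\sqrt{2v(T)\log N}$, and a path of length $t$ leaves it with probability $N^{-\gamma(t)+o(1)}$. Two things must then be proved: that no drift in $\mathcal B$ behaves worse, and that the slow rate at which $b$ can be estimated causes no further loss. The first follows from the Harnack inequality of Wang (1997). For the second, we simulate long paths with a drift that starts from an estimate of $b$ and is corrected as the simulation runs, so that the Gaussian part of the estimation error cancels exactly in law.

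The exponent $\sm$ is that of the invariant density estimator of Dalalyan and Rei\ss\ (2007); see Amorino and Gloter (2021) for pointwise lower bounds in that setting. An elbow at twice the observation period is known in the unseen species problem (see Good and Toulmin (1956) and Polyanskiy and Wu (2019)). Tu et al. (2024) study prediction beyond the length of the training trajectories in linear systems. Proposition \ref{prop_transfer} is akin to the transfer conditions of Kpotufe and Martinet (2021), and producing valid samples without learning their law is the theme of Axelrod et al. (2020). The technical devices we borrow are credited where they are used.

Section \ref{sec_prelim} compares the law of $X$ at a late time with its law inside the observation window. Section \ref{sec_prolong} constructs the long paths and compares the experiments. Section \ref{sec_minimax} gives the estimator of $p_t$ and the minimax bounds. The proofs are in Appendix \ref{sec_proofs}.

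\medskip\noindent
{\bf Notations:}
\begin{itemize}
\item $\|.\|$ is the norm of $\mathbb L^2(\R^d)$, $|.|$ is the Euclidean or operator norm, $A^*$ is the transpose of $A$, and $B_u$ is the closed ball of radius $u$ centered at $0$. Total variation distances take values in $[0,1]$.
\item $\PP^x$ and $\E^x$ refer to the diffusion started at $x$, and $P_s(x,E):=\PP^x(X_s\in E)$.
\item $\cc$ is a positive constant that may change from line to line. We write $u_N\preceq u_N'$ if $u_N\le N^{o(1)}u_N'$. A quantity is {\it negligible} if it is $O(N^{-j})$ for every $j$, and an event is negligible if its probability is. Such bounds are meant for large $N$. They are uniform in $b\in\mathcal B$ and in the points, times and sets under consideration.
\end{itemize}

\section{Preliminaries on the transition density}\label{sec_prelim}
Let $I$ be a fixed closed ball centered at $0$ if $d\le2$, and $I=\{0\}$ if $d\ge3$. Set
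\[
r:=(\log N)^{2/3},\qquad\tau:=1/r,\qquad T':=T-2\tau.
\]
With this choice, $e^{\cc r}\preceq1$ while $e^{-r^2/\cc}$ is negligible. The first lemma gathers classical estimates.

\begin{lemma}\label{lem_prelim}
The following bounds are uniform in $b\in\mathcal B$.
\begin{enumerate}
\item Let $\vartheta$ be the flow of the vector field $b$. For $u\in(0,T+1]$ and $y,z\in\R^d$,
\[
\cc^{-1}u^{-d/2}e^{-\cc|y-\vartheta_u(z)|^2/u}\le p_u(z,y)\le\cc u^{-d/2}e^{-|y-\vartheta_u(z)|^2/(\cc u)}.
\]
\item Let $u^\star$ be a lag and $0<c<1/(2v(u^\star))$. There is $\kappa'$, negative if $\kappa$ is, such that
\[
\E^x(e^{c|X_u|^2})\le\cc\exp(\cc e^{2\kappa'u}|x|^2)\quad\text{for all finite }u\le u^\star\text{ and }x\in\R^d.
\]
\item Let $\overline v(s):=e^{-2\kappa s}v(s)$. For $g\in(0,1)$, $s>0$, $z,z'\in\R^d$ and every Borel set $E$,
\[
P_s(z,E)\le P_s(z',E)^g\exp\bigg[\frac{g}{2(1-g)}\bigg(L\sqrt s+\frac{|z-z'|}{\sqrt{\overline v(s)}}\bigg)^2\bigg].
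\]
\item For $j\ge0$ and $\beta'<\beta+1$, $\|\partial_u^jp_u(z,\cdot)\|_{C^{\beta'}(B_{3r})}\preceq1$ for $u\ge\tau^2/2$ and $z\in\R^d$.
\item If $\kappa<0$, then $\|p_u(x,\cdot)-p_\infty\|\le\cc e^{-u/\cc}$ for $u\ge1$ and $x\in I$.
\end{enumerate}
\end{lemma}

By Lemma \ref{lem_prelim}.(1), $p_u\le\cc(u\wedge1)^{-d/2}$ for all $u>0$, and
\begin{equation}\label{local_lower}
p_u(z,y)\ge e^{-\cc r}\succeq1\quad\text{if }u\in[\tau,2\tau],\ |z|\le2r\text{ and }|y-z|\le3\sqrt d.
\end{equation}
A horizon $t_N$ and an exponent $g$ are called {\it admissible} in each of the following cases:
\begin{itemize}
\item[(A)] $t_N=t$ is fixed and finite, and $0<g<1\wedge\gamma(t)$;
\item[(B)] $\kappa<0$, $1\le t_N\le N$ and $0<g<\gamma(\infty)$;
\item[(C)] $1\le t_N\le N$ and $g=0$.
\end{itemize}
In cases (A) and (B), Lemma \ref{lem_prelim}.(2) at integer times and Gronwall's lemma in between show that
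\begin{equation}\label{confined}
\PP^x\Big(\sup_{s\le t_N}|X_s|>r/2\Big)\text{ is negligible for }x\in I.
\end{equation}

A {\it unit cube} is a set $Q=z+[0,1)^d$ with $z\in\mathbb Z^d$, and $Q^+$ is its closed $1$-neighborhood. Let $\mathcal Q$ be the set of unit cubes contained in $B_r$, so that $|\mathcal Q|\preceq1$, and put
\[
\pi_Q:=P_{T'}(0,Q)\vee N^{-1}.
\]
The next proposition says that a cube which is rarely seen in the data is also rarely visited later.

\begin{proposition}\label{prop_transfer}
Let $(t_N,g)$ be admissible, $Q\in\mathcal Q$ and $s\in[0,t_N]$. Assume that $x\in I$, or that $|x|\le r$ and $s\ge r$. Then,
\begin{enumerate}
\item $\PP^x(X\text{ meets }Q^+\text{ during }[s,s+\tau])\preceq\pi_Q^g$.
\item If $s\ge\tau$, then $p_s(x,y)\preceq\pi_Q^g$ for $y\in Q$.
\item If $\pi_Q>1/N$, then $\pi_Q\preceq p_u(0,y)\preceq\pi_Q$ for $u\in[T-\tau,T]$ and $y\in Q$.
\end{enumerate}
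\end{proposition}

\section{From short paths to long paths}\label{sec_prolong}
Fix $\eps\in(0,1/4)$ and split the sample into three groups of $N_1:=\lfloor N/3\rfloor$ paths. For $Q\in\mathcal Q$, let $n_Q$ be the number of paths of the first group lying in $Q$ at time $T'$. Set $n_Q:=0$ for the other unit cubes. By Chernoff's inequality, outside a negligible event,
\begin{equation}\label{counts}
n_Q\le(N\pi_Q)\vee N^\eps\quad\text{and}\quad N\pi_Q\le(8n_Q)\vee N^\eps\quad;\quad\forall Q\in\mathcal Q.
\end{equation}
Propositions \ref{prop_gauss} and \ref{prop_sim} are conditional on the first group, and uniform over its values satisfying (\ref{counts}).

\subsection{A recursive local polynomial estimator of the drift}
Cut each unit cube $Q$ such that $n_Q\ge N^{2\eps}$ into equal cubic {\it cells} $D$, with side $h_D$ and lowest corner $y_D$, where
\[
1/h_D:=N\ \text{ if }d\le2,\qquad1/h_D:=\lfloor(n_QN^{-2\eps})^{1/(d-2)}\rfloor\ \text{ if }d\ge3.
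\]
Give the cell $D\subset Q$ the {\it budget} $\lambda_D:=N^{-\eps}n_Qh_D^d$. The number of cells is at most polynomial in $N$, and
\begin{equation}\label{cells}
n_Q\le N\pi_Q\le8n_Q,\qquad h_D\ge\frac1N,\qquad\lambda_D\ge N^\eps h_D^{d\wedge2},\qquad h_D^{2\beta}\le4^\beta N^{2\eps}n_Q^{-\rho}.
\end{equation}
Let $\phi(y)$ be a $k\times d$ matrix whose rows form a basis of the $\R^d$-valued polynomials of degree at most $m$, scaled so that $|\phi|\le1$ on $[0,1]^d$. Put $\phi_D(y):=\phi((y-y_D)/h_D)\one_D(y)$. By Taylor's formula, there are $\theta_D\in\R^k$ with $|\theta_D|\le\cc r$ such that
\begin{equation}\label{taylor}
b_\theta:=\sum_D\phi_D^*\theta_D\quad\text{satisfies}\quad|b-b_\theta|\le\cc h_D^\beta\ \text{ on each cell }D.
\end{equation}

Run through the arcs $(X_s^i)_{s\in[T-\tau,T]}$ of the second group one after another. Call the result $(\overline X_u)_{u\in[0,N_1\tau]}$, with the convention that $d\overline X$ ignores the jumps between arcs. Define
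\begin{equation}\label{def_Z}
\begin{gathered}
A_D'(u)=-\frac2{\lambda_D}A_D(u)(\phi_D\phi_D^*)(\overline X_u),\qquad A_D(0)=\Id,\\
w_D(u):=\frac2{\lambda_D}A_D(u)\phi_D(\overline X_u),\qquad Z_D:=\int_0^{N_1\tau}w_D(u)d\overline X_u.
\end{gathered}
\end{equation}
For $\beta=1$, $Z_D$ is a Nadaraya-Watson estimator with a box kernel, whose random denominator is replaced by an exponential discount in the time already spent in $D$. The weights are a continuous-time version of the decorrelating weights of Deshpande et al. (2018).

\begin{proposition}\label{prop_gauss}
On an extension of the probability space, there are independent vectors $Z_D^0\sim\mathcal N(\theta_D,\lambda_D^{-1}\Id)$, independent of the third group, such that outside a negligible event,
\[
|Z_D-Z_D^0|\le\cc N^\eps h_D^\beta\quad\text{for every cell }D.
\]
\end{proposition}

\subsection{Simulation of the long paths}
Fix $x\in I$, a level $n\in[N^{2\eps},N]$ and an integer $M\le N_1$. We construct paths $Y^1,\dots,Y^M$ on $[0,t_N]$. If $d\le2$, set $s_0:=0$ and $Y_0^i:=x$. If $d\ge3$, set $s_0:=(t_N\wedge T)/2$, and let $Y^i$ coincide on $[0,s_0]$ with the $i$-th path of the third group.

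Let $\mathcal U_n$ be the closure of the union of the unit cubes with $n_Q<n$. For a given path, $\zeta_n$ is the first time $s\ge s_0$ at which it lies in $\mathcal U_n$, and $\zeta_n^+$ is the first such time at which it lies within distance $1$ of $\mathcal U_n$.

The pieces $(Y_s^i)_{s\in[s_0,t_N]}$ are generated one after another. Let $\overline Y$ be their concatenation, with the same convention as for $\overline X$. Let $J_u=1$ if the current path has not yet reached its time $\zeta_n$, and $J_u=0$ otherwise. Put
\[
S_D(u):=\int_0^uJ\phi_D(\overline Y)d\overline Y,\quad
G_D(u):=\int_0^uJ(\phi_D\phi_D^*)(\overline Y)ds,\quad
O_D(u):=\int_0^uJ\one_D(\overline Y)ds.
\]
Let $\varsigma$ be the first $u$ such that $O_D(u)\ge\lambda_D/2$ for some $D$ or $\sum_Dh_D^{2\beta}O_D(u)\ge N^{-3\eps}$, with $\varsigma=\infty$ if there is none. The dynamics are
\begin{equation}\label{simulator}
d\overline Y_u=J_u\one_{u<\varsigma}\sum_D\phi_D(\overline Y_u)^*(\lambda_D\Id-G_D(u))^{-1}(\lambda_DZ_D-S_D(u))du+d\widetilde W_u,
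\end{equation}
where $\widetilde W$ is an auxiliary Brownian motion. We use the weak solution given by the explicit density (\ref{density}) below. The construction involves neither $b$, nor $\kappa$, nor $L$.

\begin{remark}
At $u=0$, the drift in (\ref{simulator}) is the estimate $\sum_D\phi_D^*Z_D$. For $\beta=1$, the increments made in $D$ are read from a Brownian bridge of duration $\lambda_D$ ending at $\lambda_DZ_D$. If $Z_D$ is replaced by $Z_D^0$, this bridge is unconditionally a Brownian motion with drift $\theta_D$. This is why the estimation noise cancels.
\end{remark}

\begin{proposition}\label{prop_sim}
Let $(t_N,g)$ be admissible with $g\le\rho$, and assume that
\begin{equation}\label{size}
M(1+t_N)\le N^{-6\eps}n^\rho(N/n)^g.
\end{equation}
Stop every path at its time $\zeta_n$. Then the total variation distance between the law of $(Y^1,\dots,Y^M)$ and that of $M$ independent copies of $X$ under $\PP^x$ is $\preceq N^{-\eps/2}$. Moreover, in cases {\rm(A)} and {\rm(B)}, for every $n\ge N^{2\eps}$,
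\begin{equation}\label{exit}
\PP^x(\zeta_n^+\le t_N)\preceq(1+t_N)(n/N)^g.
\end{equation}
\end{proposition}

\subsection{Comparison of the observation schemes}
Let $\mathbf P_{b,t}$ be the law of the solution of (\ref{sde}) on $[0,t]$. The deficiency of our sample with respect to $M$ paths of length $t$ is
\[
\delta_N(M,t):=\inf_{\mathsf K}\sup_{b\in\mathcal B}\|\mathsf K\mathbf P_{b,T}^{\otimes N}-\mathbf P_{b,t}^{\otimes M}\|_{\rm TV},
\]
where $\mathsf K$ ranges over Markov kernels. When it tends to $0$, every procedure designed for the long paths can be run from the short ones, with asymptotically the same risk for any bounded loss.

\begin{theorem}\label{thm_def}
Assume that $t_N=t\in(T,\infty)$ is fixed, or that $\kappa<0$ and $t_N\to t=\infty$. Let $M_N\ge1$ be integers such that $M_Nt_N=N^{a+o(1)}$. Then,
\[
\lim_{N\to\infty}\delta_N(M_N,t_N)=
\begin{cases}0&\text{if }a<\gamma(t)\wedge\rho,\\1&\text{if }a>\gamma(t).\end{cases}
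\]
In particular, the threshold is $\gamma(t)$ whenever $(d-2)\gamma(t)\le2\beta$.
\end{theorem}

Taking $M_N=1$ and $\kappa<0$ compares the copies scheme with the ergodic one. Without mean reversion, only a much shorter path can be produced.

\begin{theorem}\label{thm_single}
Assume that $\kappa\ge0$, and set $\Gamma(t):=\int_0^te^{\kappa s}ds$. For all $d$ and $\beta$, $\delta_N(1,t_N)$ tends to $0$ if $\Gamma(t_N)/\sqrt{\log N}\to0$, and to $1$ if $\Gamma(t_N)/\sqrt{\log N}\to\infty$.
\end{theorem}

The critical length is therefore of order $\sqrt{\log N}$ for $\kappa=0$, and $(2\kappa)^{-1}\log\log N+O(1)$ for $\kappa>0$.

\section{Minimax risk bounds}\label{sec_minimax}
Let $\nu$ be a probability measure on $I$, and consider
\[
\mathcal R_N(t):=\inf_{\widehat p}\sup_{b\in\mathcal B}\E\int_I\|\widehat p(x,\cdot)-p_t(x,\cdot)\|^2\nu(dx).
\]
For $d=1$ and $\nu$ uniform on an interval, this is the loss of Marie and Sacko (2025), up to a constant factor. For $d\ge3$, it is the loss on the density of $X_t$.

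Smoothing the $N^{\gamma(t)}$ paths of Theorem \ref{thm_def} would be suboptimal, because many more paths can be simulated as long as they stay in well-explored regions. We therefore stratify the paths by the least explored cube that they approach.

Set $t_N:=t$ if $t<\infty$, and $t_N:=(\log N)^2$ if $t=\infty$. Fix $0<g<\gamma(t)\wedge\rho\sm$ and $\eps<g/6$. Let $K$ be a bounded function supported in $[0,1]$, with integral $1$ and vanishing moments of orders $1\le j\le\beta+1+1/\eps$. Write $K_\ell:=\ell^{-1}K(\cdot/\ell)$. For each level $n\le N$ of the form $2^jN^{2\eps}$ with $j\ge0$, put
\[
M_n:=\bigg\lfloor\frac{N^{-6\eps}n^\rho(N/n)^g}{1+t_N}\bigg\rfloor,\qquad
\ell_n:=n^{-\rho\sm/(\beta+1)},\qquad
E_n:=\{\zeta_{2n}^+\le t_N-\tau^2<\zeta_n^+\},
\]
and, with $\ell_0:=N^{-\eps}$,
\[
F_n(Y):=\one_{E_n}\one_{\zeta_n>t_N}\int_0^{t_N}K_{\ell_0}(t_N-s)K_{\ell_n}^{\otimes d}(Y_s-\cdot)ds.
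\]
Simulate $Y^{n,1},\dots,Y^{n,M_n}$ from $x$ at level $n$, and define
\begin{equation}\label{estimator}
\widetilde p(x,\cdot):=\sum_n\frac1{M_n}\sum_{i=1}^{M_n}F_n(Y^{n,i}).
\end{equation}
The upper bound below is obtained from a median of such estimators over subsamples, with $g$ close to $\gamma(t)\wedge\rho\sm$ and $\eps$ small.

\begin{theorem}\label{thm_minimax}
For all $d$ and $\beta$, and every lag $t$,
\[
N^{-2(\gamma(t)\wedge\sm)}\preceq\mathcal R_N(t)\preceq N^{-2(\gamma(t)\wedge\rho\sm)}.
\]
In particular, if $d\le2\beta+2$ or $\gamma(t)\le\rho\sm$, then
\[
\lim_{N\to\infty}\frac{\log\mathcal R_N(t)}{\log N}=-2\min\bigg\{\frac12,\ \frac{\beta+1}{2\beta+d},\ \frac{v(T)}{v(t)}\bigg\}.
\]
\end{theorem}

Finally, let $d=1$ and consider
\begin{equation}\label{sde_sigma}
dX_s=b(X_s)ds+\sigma(X_s)dW_s,\qquad X_0=0.
\end{equation}
For a fixed $\alpha\in(0,1]$, let $\mathcal C$ be the set of pairs $(b,\sigma)$ such that $\sigma\in C^1(\R)$, $\alpha\le\sigma\le1/\alpha$, and
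\[
(b/\sigma-\sigma'/2)\circ H^{-1}\in\mathcal B,\quad\text{where}\quad H(y):=\int_0^y\frac{dz}{\sigma(z)}.
\]

\begin{corollary}\label{cor_sigma}
Theorems \ref{thm_def} and \ref{thm_minimax} hold for Equation (\ref{sde_sigma}) with both coefficients unknown and the suprema taken over $\mathcal C$. In particular, $\mathcal R_N(t)=N^{-\min\{1,\,2v(T)/v(t)\}+o(1)}$.
\end{corollary}

\begin{remark}\leavevmode
\begin{enumerate}
\item If $b,b',\sigma,\sigma',\sigma''$ are bounded and $\inf\sigma>0$, then $(b,\sigma)\in\mathcal C$ with $\kappa=0$ and suitable $L$ and $\alpha$. The scalar drifts used in our lower bounds for $\kappa=0$ are smooth and bounded, with all derivatives bounded uniformly in $N$. So the elbow at $t=2T$ already occurs under the smoothness assumptions of Marie and Sacko (2025).
\item Let $d\le2$. Over all $L$-Lipschitz drifts ($\kappa=L$), the parametric exponent holds if and only if $t\le(2L)^{-1}\log(2e^{2LT}-1)$. For $\kappa<0$, it holds for the invariant density, and then at every lag, if and only if $T\ge(\log2)/(2|\kappa|)$.
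\item We identify exponents, and not the factors $N^{o(1)}$. The estimator is not adaptive. When $d>2\beta+2$, Theorem \ref{thm_def} leaves a gap if $\gamma(t)>\rho$, and Theorem \ref{thm_minimax} leaves one if $\gamma(t)>\rho\sm$.
\end{enumerate}
\end{remark}

\appendix
\section{Proofs}\label{sec_proofs}

\subsection{Proof of Lemma \ref{lem_prelim}}
(1) This is the two-sided bound of Menozzi et al. (2021), Theorem 1.2, whose constants depend here only on $d$, $L$ and $T$. They use the flow of a mollified drift, which is within $\cc u$ of $\vartheta_u$.

(2) Choose $\kappa'>\kappa$, negative if $\kappa$ is, such that $\widetilde v(u):=\int_0^ue^{2\kappa's}ds$ satisfies $2c\widetilde v(u^\star)<1$. By (\ref{onesided}),
\begin{equation}\label{radial}
\langle b(z),z\rangle\le\kappa|z|^2+2L|z|\le\kappa'|z|^2+\cc.
\end{equation}
The function $q(s):=ce^{2\kappa's}/(1-2c\widetilde v(s))$ solves $q'=2\kappa'q+2q^2$. Hence $\Psi(s,z):=e^{q(u-s)|z|^2}$ satisfies
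\[
(\partial_s+\tfrac12\Delta+b\cdot\nabla)\Psi\le\cc q(u-s)\Psi.
\]
It\^o's formula and Fatou's lemma give $\E^x(e^{c|X_u|^2})\le\exp(q(u)|x|^2+\cc\int_0^uq)$. The claim follows, since $\int_0^uq=-\frac12\log(1-2c\widetilde v(u))$ is bounded.

(3) We use the coupling of Arnaudon et al. (2006). Let $X'$ be the diffusion started at $z'$, and put $\mu_u:=L+|z-z'|e^{-\kappa u}/\overline v(s)$. Let $X$ start at $z$ and solve
\[
dX_u=b(X_u)du+dW_u-\mu_u\frac{X_u-X_u'}{|X_u-X_u'|}du
\]
until it meets $X'$, and follow $X'$ afterwards. Before they meet, (\ref{onesided}) gives
\[
e^{-\kappa u}|X_u-X_u'|\le|z-z'|(1-\overline v(u)/\overline v(s)).
\]
Hence $X_s=X_s'$. Let $\mathcal G$ be the Girsanov density that removes the added drift. By H\"older's inequality,
\[
P_s(z,E)=\E(\mathcal G\one_E(X_s'))\le P_s(z',E)^g\,\E(\mathcal G^{1/(1-g)})^{1-g}\le P_s(z',E)^g\exp\bigg(\frac g{2(1-g)}\int_0^s\mu_u^2du\bigg).
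\]
Minkowski's inequality bounds the last integral as claimed.

(4) The function $q(u,y):=p_u(z,y)$ is bounded by $\cc r^d$ for $u\ge\tau^2/4$, and solves $\partial_uq-\frac12\Delta q=-{\rm div}(bq)$. Also $\|b\|_{C^\beta(B_{4r})}\le\cc r$. Recall the interior estimates, in parabolic H\"older spaces, for a bounded solution of $\partial_uq-\frac12\Delta q={\rm div}f$ (see Ladyzhenskaya et al. (1968), Chapters III and IV). If $f$ is bounded, then $q\in C^a$ for all $a<1$. If $f\in C^a$ with $a\notin\mathbb N$, then $q\in C^{a+1}$. Finitely many applications, on nested cylinders of radii proportional to $\tau$, bound the $C^{\beta'}$-norm of any solution by its supremum times a power of $r$. Since $b$ does not depend on time, difference quotients in $u$ are again solutions. Iterating on them gives a bound of the same form for each $\partial_u^jq$.

(5) By (\ref{radial}), $\E^z|X_1|^2\le e^{2\kappa'}|z|^2+\cc$ with $\kappa'<0$. By (1), $p_1$ is bounded below on bounded sets. Harris' theorem (see Hairer and Mattingly (2011)) gives geometric convergence in total variation, with constants depending only on these two bounds. One more step of the chain converts this into the $\mathbb L^2$ bound, because $\sup_z\|p_1(z,\cdot)\|\le\cc$.\quad$\Box$

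\subsection{Proof of Proposition \ref{prop_transfer}}
In case (C), (1) is trivial and (2) follows from $p_s\le\cc\tau^{-d/2}$. Consider cases (A) and (B), with $t=\infty$ in case (B). We first show that
\begin{equation}\label{transfer}
P_u(x,Q)\preceq\pi_Q^g\quad\text{for }u\in[2\tau,t_N+2\tau],
\end{equation}
provided that $x\in I$, or that $|x|\le r$ and $u\ge r/2$.

Let $u\le T'$. By Lemma \ref{lem_prelim}.(2), there is a fixed ball $B$ with $P_{T'-u}(0,B)\ge1/2$. Thus $\inf_{z'\in B}P_u(z',Q)\le2\pi_Q$, and Lemma \ref{lem_prelim}.(3) gives $P_u(x,Q)\le e^{\cc r}\pi_Q^g$.

Let $u>T'$. For any fixed $c>g/(2(1-g)\overline v(T))$, Lemma \ref{lem_prelim}.(3) gives
\[
P_u(x,Q)=\E^x(P_{T'}(X_{u-T'},Q))\le\cc\,\pi_Q^g\,\E^x(e^{c|X_{u-T'}|^2}).
\]
If $t>T$, then $v(t)=v(T)+e^{2\kappa T}v(t-T)$, and so
\[
\frac g{1-g}<\frac{\gamma(t)}{1-\gamma(t)}=\frac{\overline v(T)}{v(t-T)}.
\]
Whether $t>T$ or not, we can therefore take $c<1/(2v(u^\star))$ with $u^\star>(t-T)_+$ in case (A), and with $u^\star=\infty$ in case (B). The expectation is then bounded by Lemma \ref{lem_prelim}.(2), which proves (\ref{transfer}).

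By the strong Markov property and (\ref{local_lower}), the probability in (1) is at most $e^{\cc r}P_{s+2\tau}(x,Q)$. This proves (1), even with $s\ge r/2$ in place of $s\ge r$.

If $y\in Q$ and $z\notin Q^+$, then $|y-\vartheta_{\tau^2}(z)|\ge e^{-L\tau^2}|\vartheta_{-\tau^2}(y)-z|\ge1/2$. By Lemma \ref{lem_prelim}.(1),
\[
p_s(x,y)=\E^x(p_{\tau^2}(X_{s-\tau^2},y))\le\cc r^d\big(P_{s-\tau^2}(x,Q^+)+e^{-r^2/\cc}\big),
\]
and (2) follows from (1).

The lower bound in (3) follows from (\ref{local_lower}) and the Markov property at time $T'$. For the upper bound, apply (2) with $t_N=T$ and $g$ arbitrarily close to $1$, and use $\pi_Q^g\le N^{1-g}\pi_Q$.\quad$\Box$

\subsection{Proof of Proposition \ref{prop_gauss}}
We need the following form of Khas'minskii's lemma.

\begin{lemma}\label{lem_occ}
Let $D$ be a cube of side $h\in[1/N,2]$, and let $O$ be the time spent in $D$ by $X$ during a deterministic interval of length at most $u$.
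\begin{enumerate}
\item If $u\preceq1$, then $\sup_{z\in\R^d}\E^z\int_0^u\one_D(X_s)ds\preceq h^{d\wedge2}$.
\item Let $\overline o:=\sup_{z\in D}\E^z\int_0^u\one_D(X_s)ds$. Then $\E(O^2)\le2\overline o\,\E(O)$. If $O^1,\dots,O^M$ are independent copies of $O$ and $y\ge4M\E(O)$, then $\PP(\sum_iO^i\ge y)\le e^{-y/(4\overline o)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), integrate $P_s(z,D)\le1\wedge(\cc h^d(s\wedge1)^{-d/2})$. For (2), ordering the times and using the Markov property gives $\E(O^j)\le j!\,\overline o^{\,j-1}\E(O)$. So $\E(e^{O/(2\overline o)})\le e^{\E(O)/\overline o}$, and Markov's inequality concludes.
\end{proof}

We drop the index $D$ when a single cell $D\subset Q$ is involved, and write $A$ for $A(N_1\tau)$.

\medskip\noindent
{\bf Step 1.} We construct $Z^0$. By (\ref{def_Z}), $w\phi_D(\overline X)^*=-A'$ and $\lambda ww^*=-(AA^*)'$. Hence $|A(u)|\le1$, and
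\begin{equation}\label{identities}
\int w\phi_D(\overline X)^*du=\Id-A,\qquad\int ww^*du=\lambda^{-1}(\Id-AA^*).
\end{equation}
Let $\overline W$ be the concatenation of the Brownian increments driving the arcs. It is a Brownian motion in a filtration that contains the starting points of all the arcs. Let the $\xi_D$'s be standard Gaussian vectors, independent of each other and of the data. Completing the bracket with independent noise, as in Dalalyan and Rei\ss\ (2007), set
\[
Z_D^0:=\theta_D+\int w_Dd\overline W+\lambda_D^{-1/2}A_D\xi_D.
\]
For vectors $a_D\in\R^k$, put $\mathcal M:=\sum_Da_D^*\int w_Dd\overline W$. Since the cells are disjoint, (\ref{identities}) gives $\langle\mathcal M\rangle=\sum_D(|a_D|^2-|A_D^*a_D|^2)/\lambda_D$, which is bounded. Integrating out the $\xi_D$'s,
\[
\E\big(e^{\mathrm i\sum_Da_D^*(Z_D^0-\theta_D)}\big)
=e^{-\sum_D|a_D|^2/(2\lambda_D)}\,\E\big(e^{\mathrm i\mathcal M+\langle\mathcal M\rangle/2}\big)
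=e^{-\sum_D|a_D|^2/(2\lambda_D)}.
\]
So $Z^0$ has the stated law. Moreover,
\begin{equation}\label{error_Z}
Z-Z^0=-A\theta-\lambda^{-1/2}A\xi+\int w\,(b-b_\theta)(\overline X)du.
\end{equation}

\medskip\noindent
{\bf Step 2.} We show that $A$ is very small. Let $O$ be the time spent in $D$ by one arc, and $G$ the integral of $\phi_D\phi_D^*$ along it. The Gram matrix $\int_{[0,1]^d}\phi\phi^*$ is positive definite. So Proposition \ref{prop_transfer}.(3), Lemma \ref{lem_occ} and (\ref{cells}) give
\[
\E(G)\ge\mu\Id\ \text{ with }\ \mu\succeq h^d\pi_Q,\qquad\E(O)\preceq h^d\pi_Q,\qquad\E(O^2)\preceq N^{-\eps}\lambda h^d\pi_Q.
\]
We have $A=A_1\cdots A_{N_1}$, where the $A_i$'s are i.i.d. and obtained by solving (\ref{def_Z}) along one arc. During the first arc, $|A(u)-\Id|\le2O/\lambda$. Therefore
\[
\Id-A_1A_1^*=\frac4\lambda\int_0^\tau A(u)(\phi_D\phi_D^*)(\overline X_u)A(u)^*du\ge\frac4\lambda\Big(G-\frac{4O^2}\lambda\Id\Big).
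\]
Thus $\E(A_1A_1^*)\le(1-2\mu/\lambda)\Id$. By independence, $\E(AA^*)\le e^{-2N_1\mu/\lambda}\Id$, and $N_1\mu/\lambda\succeq N^\eps$. The first two terms of (\ref{error_Z}) thus have negligible second moments.

\medskip\noindent
{\bf Step 3.} The total time spent by $\overline X$ in $D$ has mean $\preceq N^\eps\lambda$. By Lemma \ref{lem_occ} and (\ref{cells}), it is at most $N^{2\eps}\lambda$ outside a negligible event. By the Cauchy-Schwarz inequality, (\ref{taylor}) and (\ref{identities}), the last term of (\ref{error_Z}) is then at most
\[
\lambda^{-1/2}\,\cc h^\beta(N^{2\eps}\lambda)^{1/2}=\cc N^\eps h^\beta.
\]
A union bound over the cells ends the proof.\quad$\Box$

\subsection{Proof of Proposition \ref{prop_sim}}
Let $\mathbb W$ be the law under which the $Y^i$'s have their prescribed law on $[0,s_0]$ and continue as independent Brownian motions. The initial pieces belong to the initial $\sigma$-field of $\overline Y$. When $\varsigma=\infty$, values at $\varsigma$ mean terminal values. For $f\in\{b,b_\theta\}$, let $\mathbb S_f$ be the law with density
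\[
\exp\bigg(\int_0^\varsigma Jf(\overline Y)\cdot d\overline Y-\frac12\int_0^\varsigma J|f(\overline Y)|^2du\bigg)
\]
with respect to $\mathbb W$. The integrands are bounded, because $J=1$ implies that $\overline Y$ lies in a cell of a cube with $n_Q\ge n$. Let $\mathbb S$ be defined like $\mathbb S_b$, but without stopping at $\varsigma$. Under $\mathbb S$, the paths stopped at $\zeta_n$ are independent stopped copies of $X$.

\medskip\noindent
{\bf Step 1.} We compute the law of the simulation fed with $Z^0$. Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. For $z=(z_D)_D$ and $u\le\varsigma$, put
\begin{equation}\label{density}
\Lambda_u(z):=\prod_D\frac{\varphi_{\lambda_D\Id-G_D(u)}(\lambda_Dz_D-S_D(u))}{\varphi_{\lambda_D\Id}(\lambda_Dz_D)}.
\end{equation}
This is a path version of the classical unbiased estimator of a Gaussian likelihood (see Ghurye and Olkin (1969)). Under $\mathbb W$, the $S_D$'s are orthogonal martingales with brackets $G_D$. By It\^o's formula and the heat equation $\partial_\Sigma\varphi_\Sigma=\frac12\nabla^2\varphi_\Sigma$,
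\[
d\Lambda_u(z)=\Lambda_u(z)\sum_D\big\langle(\lambda_D\Id-G_D)^{-1}(\lambda_Dz_D-S_D),dS_D\big\rangle.
\]
Since $G_D\le O_D\Id\le\lambda_D\Id/2$, this local martingale is bounded for fixed $z$. So $\mathbb K_z:=\Lambda_\varsigma(z)\mathbb W$ is a probability measure. By Girsanov's theorem, it solves (\ref{simulator}) with $Z=z$. The simulated paths have law $\E(\mathbb K_Z)$.

The vector $\lambda_DZ_D^0$ has density $\varphi_{\lambda_D\Id}(y)\exp(\theta_D^*y-\lambda_D|\theta_D|^2/2)$. Integrating over $Z^0$, with the paths fixed,
\[
\E(\Lambda_\varsigma(Z^0))=\prod_D\exp\Big(\theta_D^*S_D(\varsigma)-\frac12\theta_D^*G_D(\varsigma)\theta_D\Big).
\]
In other words, $\E(\mathbb K_{Z^0})=\mathbb S_{b_\theta}$ exactly.

\medskip\noindent
{\bf Step 2.} We control the two approximations. If $|z_D-z_D'|\le\cc N^\eps h_D^\beta$ for all $D$, the drifts of $\mathbb K_z$ and $\mathbb K_{z'}$ differ in the cell $D$ by at most $2J|z_D-z_D'|$ before $\varsigma$, and they agree after $\varsigma$. Their Kullback-Leibler divergence is thus at most
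\[
\cc N^{2\eps}\,\E_{\mathbb K_z}\Big(\sum_Dh_D^{2\beta}O_D(\varsigma)\Big)\le\cc N^{-\eps}.
\]
In the same way, by (\ref{taylor}), the divergence between $\mathbb S_b$ and $\mathbb S_{b_\theta}$ is at most $\cc N^{-3\eps}$. Pinsker's inequality, Proposition \ref{prop_gauss} and Step 1 give
\[
\|\E(\mathbb K_Z)-\mathbb S_b\|_{\rm TV}\le\E\|\mathbb K_Z-\mathbb K_{Z^0}\|_{\rm TV}+\|\mathbb S_{b_\theta}-\mathbb S_b\|_{\rm TV}\le\cc N^{-\eps/2}.
\]
Since $\|\mathbb S_b-\mathbb S\|_{\rm TV}\le\mathbb S(\varsigma<\infty)$, it remains to bound this probability.

\medskip\noindent
{\bf Step 3.} Let $D\subset Q$ with $n_Q\ge n$. By (\ref{cells}), (\ref{size}) and $g\le\rho$,
\begin{equation}\label{load}
M(1+t_N)\pi_Q^g\le8N^{-6\eps}n^{\rho-g}n_Q^g\le8N^{-6\eps}n_Q^\rho.
\end{equation}
Let $O$ be the time spent in $D$ by $X$ during $[s_0,t_N]$ under $\PP^x$. Then $\E(O)\preceq(1+t_N)\pi_Q^gh_D^d$. Indeed, Proposition \ref{prop_transfer}.(2) covers the times $s\ge\tau$. Earlier times occur only if $d\le2$, and are covered by Proposition \ref{prop_transfer}.(1), the strong Markov property and Lemma \ref{lem_occ}.(1). By (\ref{load}),
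\begin{equation}\label{mean_occ}
M\E(O)\preceq N^{-6\eps}n_Q^\rho h_D^d\le N^{-5\eps}\lambda_D.
\end{equation}
Using Lemma \ref{lem_occ}.(1) up to time $r$ and Proposition \ref{prop_transfer}.(2) afterwards,
\[
\overline o\preceq h_D^{d\wedge2}+t_N\pi_Q^gh_D^d\preceq N^{-\eps}\lambda_D.
\]
By Lemma \ref{lem_occ}.(2), the event that some $O_D$ reaches $\lambda_D/2$ is negligible under $\mathbb S$. Next, each cube contains $h_D^{-d}$ cells and $|\mathcal Q|\preceq1$. So, by (\ref{cells}) and (\ref{mean_occ}), the terminal value of $\sum_Dh_D^{2\beta}O_D$ has mean $\preceq N^{-4\eps}$. Markov's inequality yields $\mathbb S(\varsigma<\infty)\preceq N^{-\eps}$.

Finally, if $\zeta_n^+\le t_N$, then the path leaves $B_{r/2}$ or meets $Q^+$ for some $Q\in\mathcal Q$ with $n_Q<n$. Such a cube has $\pi_Q\le8n/N$ by (\ref{counts}). Hence (\ref{exit}) follows from (\ref{confined}) and Proposition \ref{prop_transfer}.(1), applied to at most $1+t_N/\tau$ intervals.\quad$\Box$

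\subsection{Proof of Theorem \ref{thm_def}}\label{proof_def}
{\bf Step 1.} Let $a<g<\gamma(t)\wedge\rho$, $6\eps<g-a$ and $n=N^{2\eps}$. Then (\ref{size}) holds with $M=M_N$. By (\ref{exit}), the probability that one of $M_N$ true paths is stopped is $\preceq N^{a+(2\eps-1)g}$, which tends to $0$. Proposition \ref{prop_sim} with $x=0$ gives $\delta_N(M_N,t_N)\to0$.

\medskip\noindent
{\bf Step 2.} We build drifts that the data cannot distinguish. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $c>\sqrt{2v(T)}$, put $R:=c\sqrt{\log N}$ and
\begin{equation}\label{alternatives}
b_\eta(y):=\kappa y+(L-\eta\chi(y_1-R))e_1\quad;\quad\eta\in[0,\eta_0].
\end{equation}
Since $\kappa>-L$, these drifts belong to $\mathcal B$ for a small $\eta_0\in(0,L/2]$ not depending on $N$. Let $U$ solve $dU_s=\kappa U_sds+dW_{s,1}$ with $U_0=0$, so that $U_s\sim\mathcal N(0,v(s))$. Under $b_\eta$ and $\PP^x$, the first coordinate of $X$ satisfies
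\begin{equation}\label{close_OU}
|X_{s,1}-U_s|\le e^{\kappa s}|x|+2L\int_0^se^{\kappa u}du.
\end{equation}
By the Borell-TIS inequality, $\PP(\sup_{s\le T}|U_s|\ge R-\cc)\preceq N^{-c^2/(2v(T))}$, and this is $o(1/N)$. So, with probability tending to $1$, no observed path reaches $\{|y_1|\ge R\}$. The laws of the data under the $b_\eta$'s are thus within $o(1)$ of each other in total variation.

\medskip\noindent
{\bf Step 3.} Let $a>\gamma(t)$, and choose $c$ and $c'$ with $\sqrt{2v(T)}<c<c'<\sqrt{2av(t)}$. We claim that, under each $b_\eta$, the total time $\Theta_N$ spent in $\{y_1\ge R+1\}$ by $M_N$ paths of length $t_N$ tends to infinity in probability. The right-hand side of (\ref{close_OU}) is bounded on $[0,t_N]$, so it suffices to consider $U$ and a level $R+\cc$.

For fixed $u$, the time spent by $U$ above $c'\sqrt{\log N}$ during $[u/2,u]$ is bounded, and has mean $N^{-c'^2/(2v(u))+o(1)}$. If $c'^2<2av(u)$, a sum of $N^{a+o(1)}$ independent copies of it tends to infinity in probability, by Chebyshev's inequality. For finite $t$, take $u=t$.

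For $t=\infty$, cut each path into blocks of a large fixed length $u$, and write $U_{ju+s}=e^{\kappa s}U_{ju}+U_s^{(j)}$. The $U^{(j)}$'s are $N^{a+o(1)}$ independent copies of $U$ on $[0,u]$. With probability tending to $1$, all the $|U_{ju}|$'s are at most $\sqrt{2(a+1)v(\infty)\log N}$. If $u$ is large enough, then $e^{\kappa s}|U_{ju}|\le\frac12(c'-c)\sqrt{\log N}$ for $s\in[u/2,u]$, and the claim follows.

\medskip\noindent
{\bf Step 4.} For $\eta'\ne\eta$, the log-likelihood ratio of the long paths is $\mathcal M-\langle\mathcal M\rangle/2$, where $\mathcal M$ is a continuous martingale under $b_\eta$ with $\langle\mathcal M\rangle\ge(\eta-\eta')^2\Theta_N$. It tends to $-\infty$ in probability, so the two laws are asymptotically singular. Fix $j$ distinct values of $\eta$. There are then $j$ disjoint events, each of probability $1-o(1)$ under the corresponding law of the long paths. By Step 2, the output of any kernel has the same law under all these drifts, up to $o(1)$. It gives one of the events a probability at most $1/j+o(1)$. So $\liminf\delta_N\ge1-1/j$ for every $j$.\quad$\Box$

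\subsection{Proof of Theorem \ref{thm_single}}
Assume first that $\Gamma(t_N)=o(\sqrt{\log N})$. We may take $t_N\ge1$. By the first inequality in (\ref{radial}), $V:=(1+|X|^2)^{1/2}$ has drift at most $\kappa V+\cc$, and its bracket grows at rate at most $1$. Doob's inequality, applied to the martingale part of $e^{-\kappa s}V_s$, gives $\E(\sup_{s\le t_N}V_s)\le\cc\Gamma(t_N)$. So, with probability tending to $1$, the path stays in a deterministic ball of radius $o(\sqrt{\log N})$. By Lemma \ref{lem_prelim}.(1), the unit cubes whose closure meets this ball satisfy $\pi_Q\succeq1$, and hence $n_Q\ge\sqrt N$. Proposition \ref{prop_sim} in case (C), with $M=1$, $n=\sqrt N$ and $\eps<\rho/12$, shows that $\delta_N(1,t_N)\to0$.

Assume now that $\Gamma(t_N)/\sqrt{\log N}\to\infty$. In (\ref{alternatives}), replace $\chi(y_1-R)$ by $\chi(y_1-R)-\chi(-y_1-R)$. By Steps 2 and 4 of Section \ref{proof_def}, it suffices to show that the time spent in $\{|y_1|\ge R+1\}$ tends to infinity in probability.

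If $\kappa=0$, then $X_{s,1}\ge W_{s,1}+Ls/2$, which exceeds $R+1$ on $[t_N/2,t_N]$ with probability tending to $1$.

If $\kappa>0$, let $X^0$ be the solution for $\eta=0$. Then $e^{-\kappa s}X_{s,1}^0$ converges almost surely to a non-degenerate Gaussian variable. The first time $s_R$ at which $|X_{s,1}^0|=R$ tends to infinity, and $e^{-\kappa s}|X_{s,1}-X_{s,1}^0|\le\eta e^{-\kappa s_R}/\kappa$ for all $s$. Since $e^{\kappa t_N}/R\to\infty$, for every fixed $u$ we have $|X_{s,1}|\ge R+1$ on $[t_N-u,t_N]$ with probability tending to $1$.\quad$\Box$

\subsection{Proof of Theorem \ref{thm_minimax}}
If $t=\infty$, then $\|p_{t_N}(x,\cdot)-p_\infty\|$ is negligible by Lemma \ref{lem_prelim}.(5). So we may always take $p_{t_N}$ as the target.

\subsubsection{The upper bound}
Condition on a first group satisfying (\ref{counts}), fix $x\in I$, and set $t':=t_N-\tau^2$. For $s>t'$, put
\[
q_{n,s}:=\E^x(\one_{E_n}p_{s-t'}(X_{t'},\cdot)).
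\]
The events $E_n$ form a partition of $\{\zeta^+_{N^{2\eps}}>t'\}$. Since $t_N\preceq1$ and $\sup_z\|p_{\tau^2}(z,\cdot)\|\preceq1$, (\ref{exit}) gives
\begin{equation}\label{levels}
\PP^x(E_n)\preceq(n/N)^g\quad\text{and}\quad\Big\|p_{t_N}(x,\cdot)-\sum_nq_{n,t_N}\Big\|\preceq N^{2\eps-g}.
\end{equation}

We first study $F_n(X)$ for a true path. On $E_n$, the point $X_{t'}$ lies in $B_r$, at distance more than $1$ from $\mathcal U_n$. Moving by $1$ within time $\tau^2$ is then a negligible event. As $\|F_n\|$ is at most polynomial in $N$, the factor $\one_{\zeta_n>t_N}$ can be dropped at a negligible cost.

The mean of $F_n(X)$ is then the kernel smoothing of $(s,y)\mapsto q_{n,s}(y)$ over $s\in[t_N-\ell_0,t_N]$, where $s-t'\ge\tau^2/2$. On $B_{2r}$, use Taylor's formula and Lemma \ref{lem_prelim}.(4), with $\beta'$ arbitrarily close to $\beta+1$. The complement of $B_{2r}$ has a negligible contribution, by (\ref{confined}) and $q_{n,s}\le p_s(x,\cdot)\le\cc$. Hence
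\[
\|\E^x(F_n(X))-q_{n,t_N}\|\preceq(n/N)^g(\ell_n^{\beta+1}+\ell_0^{1/\eps})\preceq(n/N)^gn^{-\rho\sm}.
\]
By the Markov property and Lemma \ref{lem_occ}.(1),
\begin{align*}
\E^x\|F_n(X)\|^2&\le\frac{\cc}{\ell_0^2\ell_n^d}\,\E^x\bigg(\one_{E_n}\iint_{[t_N-\ell_0,t_N]^2}\one_{X_s-X_u\in[-\ell_n,\ell_n]^d}\,dsdu\bigg)\\
&\preceq N^\eps(n/N)^g\ell_n^{-(d-2)_+}.
\end{align*}
Since $\sm=(\beta+1)/(2\beta+2+(d-2)_+)$, we have $n^{-\rho}\ell_n^{-(d-2)_+}=n^{-2\rho\sm}$. So, for independent true paths $X^1,\dots,X^{M_n}$ started at $x$,
\[
\E\bigg\|\frac1{M_n}\sum_{i=1}^{M_n}F_n(X^i)-q_{n,t_N}\bigg\|^2\preceq N^{7\eps}(n/N)^{2g}n^{-2\rho\sm}\le N^{7\eps-2g}.
\]
The functional $F_n$ depends only on the path stopped at $\zeta_n$, so Proposition \ref{prop_sim} applies to it. Markov's inequality, a union bound over the $O(\log N)$ levels and (\ref{levels}) show that
\[
\|\widetilde p(x,\cdot)-p_{t_N}(x,\cdot)\|\le N^{4\eps-g}
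\]
with probability tending to $1$, uniformly in $b$ and $x$.

To pass to expectations, we use the usual metric median (see Hsu and Sabato (2016)). Compute (\ref{estimator}) independently on $\lceil(\log N)^2\rceil$ disjoint subsamples of equal size. For each $x$, select the estimate that is the center of the smallest ball containing more than half of the estimates. Replace it by $0$ if its norm exceeds $N$. By Hoeffding's inequality, outside a negligible event, more than half of the estimates have error $\preceq N^{4\eps-g}$. The error of the selected one is then at most three times this bound. The risk is therefore $\preceq N^{8\eps-2g}$, and averaging over the auxiliary randomness does not increase it. Let $\eps\downarrow0$ and $g\uparrow\gamma(t)\wedge\rho\sm$.

\subsubsection{The lower bound $N^{-2\gamma(t)}$}
Take $\eta=0$ and $\eta=\eta_0$ in (\ref{alternatives}). We have seen that the two laws of the data are at total variation distance $o(1)$. For $x\in I$, the two values of $\E^x(X_{t_N,1})$ differ by
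\[
\eta_0\int_0^{t_N}e^{\kappa(t_N-s)}\E_{\eta_0}^x(\chi(X_{s,1}-R))ds
\ge\cc^{-1}\int_{t_N-\tau}^{t_N}\PP(U_s\ge R+\cc)ds\succeq N^{-c^2/(2v(t))},
\]
where we used (\ref{close_OU}). By Lemma \ref{lem_prelim}.(2), the complement of $B_r$ has a negligible contribution to these means. By the Cauchy-Schwarz inequality on $B_r$, the two densities $p_{t_N}(x,\cdot)$ are thus at $\mathbb L^2$-distance $\succeq N^{-c^2/(2v(t))}$. Le Cam's two-point method gives $\mathcal R_N(t)\succeq N^{-c^2/v(t)}$. Let $c^2\downarrow2v(T)$.

\subsubsection{The lower bound $N^{-2\sm}$}
If $d\le2$, compare the drifts $\kappa y$ and $\kappa y+LN^{-1/2}e_1$. The Kullback-Leibler divergence of the data is $L^2T/2$. The two Gaussian transition densities are at distance at least $\cc^{-1}N^{-1/2}$. Hence $\mathcal R_N(t)\ge1/(\cc N)$.

If $d\ge3$, cut $[1,2]^d$ into cubes $D$ of side $h:=1/\lceil N^{1/(2\beta+d)}\rceil$. Let $\psi\ne0$ be smooth, compactly supported in $(0,1)^d$, and orthogonal to the polynomials of degree at most $\beta$. Put $\psi_D:=\psi((\cdot-y_D)/h)$. For $\kappa_0\in(-L,\kappa)$ and signs $\omega_D$, let
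\[
b_\omega(y):=\kappa_0y+c_0h^{\beta+1}\sum_D\omega_D\nabla\psi_D(y).
\]
These drifts belong to $\mathcal B$ for a small $c_0>0$. Their flows fix $0$, so Lemma \ref{lem_prelim}.(1) bounds $p_s(0,\cdot)$ on $[1,2]^d$ for $s\le T$. Changing one sign thus costs a divergence at most $\cc Nh^{2\beta+d}\le\cc$.

Write $p:=p_{t_N}(0,\cdot)$ and $\mathcal L:=\frac12\Delta+\kappa_0y\cdot\nabla$. The Fokker-Planck equation gives
\[
\int\psi_D\,\partial_sp_s(0,\cdot)|_{s=t_N}=\int p\,\mathcal L\psi_D+c_0\omega_Dh^{\beta+1}\int p\,|\nabla\psi_D|^2.
\]
The left-hand side is $\preceq h^{d+\beta}$ in absolute value, by Lemma \ref{lem_prelim}.(4) and the vanishing moments of $\psi$. By Lemma \ref{lem_prelim}.(1,2), $p\ge\cc^{-1}$ on $[1,2]^d$. Therefore
\[
-\omega_D\int p\,\mathcal L\psi_D\ge\cc^{-1}h^{d+\beta-1},\qquad\text{while}\qquad\|\mathcal L\psi_D\|^2\le\cc h^{d-4}.
\]
Given an estimator $\widehat p$ of $p$, estimate $\omega_D$ by the sign of $-\int\widehat p\,\mathcal L\psi_D$. Each error forces $\int_D(\widehat p-p)^2\ge\cc^{-1}h^{d+2\beta+2}$. By Assouad's lemma (see Tsybakov (2009), Theorem 2.12), the expected number of errors is at least $\cc^{-1}h^{-d}$ for some $\omega$. So $\mathcal R_N(t)\ge\cc^{-1}h^{2\beta+2}\ge\cc^{-1}N^{-2\sm}$.\quad$\Box$

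\subsection{Proof of Corollary \ref{cor_sigma}}
The lower bounds hold on the subclass $\sigma=1$.

For the upper bounds, let $\mathcal J$ be the interval covered by the observed paths. Their quadratic variations determine $\sigma$, and hence $H$, on $\mathcal J$. So the paths $H(X^i)$ are observed. By It\^o's formula, they solve (\ref{sde}) with a drift in $\mathcal B$. Denote their transition density by $p^H$, so that
\[
p_t(x,y)=p_t^H(H(x),H(y))/\sigma(y).
\]
For the transformed process, let $\mathcal V$ be the deterministic union of the cubes $Q\in\mathcal Q$ with $\pi_Q\ge N^{\eps-1}$. It contains $H(I)$ for large $N$. By (\ref{local_lower}), $H(X_T)$ falls in each of the two unit intervals adjacent to such a cube with probability $\succeq N^{\eps-1}$. Hence $\mathcal V\subset H(\mathcal J)$ outside a negligible event.

By Proposition \ref{prop_transfer} and (\ref{confined}), applied with a larger ball $I$, a transformed path leaves $\mathcal V$ before $t_N$ with probability $\preceq(1+t_N)N^{(\eps-1)g}$, and
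\[
\|p_{t_N}^H(H(x),\cdot)\one_{\mathcal V^c}\|\preceq N^{(\eps-1)g}\quad;\quad\forall x\in I.
\]
Now run the previous procedures on the paths $H(X^i)$. Map the simulated paths back by $H^{-1}$ when they stay in $H(\mathcal J)$, and return arbitrary paths otherwise. Map the density estimate back on $\mathcal J^2$, and set it to $0$ elsewhere. The additional errors are no larger than those already allowed, and the change of variables modifies $\mathbb L^2$-norms by a bounded factor.\quad$\Box$

\end{document}
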